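\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\ord}{ord}

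\title{Sub-Optimal Local Minima Vanish for Almost All Labels\\ in Wide Arctan and Erf Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can an arbitrarily small perturbation of the labels remove every sub-optimal local minimum of a wide neural network? Ding, Li and Sun showed that such minima exist at every width for essentially every smooth non-linear activation. Their construction uses labels from a set of measure zero. They enlarged this set to positive measure for the logistic sigmoid with scalar inputs, and left open whether random labels can ever restore a benign landscape.

We show that they can, so the zero-measure restriction cannot be removed from the general theorem. Consider a 1-hidden-layer network with arctan or erf activation, trained with the quadratic loss on $N$ generic inputs of any dimension $d_0$. We prove that if the width is at least $N/2$, then for almost every label vector every local minimum has zero loss. We also prove that if the width is at most $(N-d_0)/2$, strict sub-optimal local minima exist on an open set of data. The threshold $N/2$ is therefore exact for $d_0=1$, and correct up to an additive constant in every fixed dimension.
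\end{abstract}

\section{Introduction}

A natural explanation for the trainability of wide networks is that all their local minima are global. Yu and Chen \cite{yu} asserted this for 1-hidden-layer sigmoid networks with about as many neurons as samples. Ding, Li and Sun \cite{dls} refuted the assertion. They proved that for $N>d_0(d_0+3)/2$ generic inputs in $\R^{d_0}$, and for essentially any smooth non-linear activation, some choice of labels creates a sub-optimal local minimum, however wide the network is.

The labels in that theorem are tailored to the inputs and form a set of measure zero. It is not clear from the construction whether this restriction is real. It can be lifted for activations with a linear piece, and for the logistic sigmoid with $d_0=1$ \cite[Theorems 2 and 3]{dls}. One might expect it to be liftable for all activations. The opposite possibility is raised in \cite[Section 2.1]{dls}, and the survey \cite{survey} also records it as unknown.

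\begin{question}\label{q:main}
Is there a setting covered by the negative theorem of \cite{dls} in which a random perturbation of the labels eliminates all sub-optimal local minima?
\end{question}

Showing that the known minima disappear does not answer the question. One has to exclude every local minimum, including degenerate ones with many distinct neurons. We do this for a family of sigmoids that contains arctan and the error function.

\subsection{Our Contributions}

We study the usual 1-hidden-layer network with $m$ neurons and one output. All weights and hidden biases are trainable, and there is no regularizer.

\begin{itemize}
\item Theorem \ref{thm:main} shows that for generic inputs and $m\ge N/2$, every local minimum has zero loss unless the label vector lies in a closed set of measure zero. No relation between $N$ and $d_0$ is required, and the inputs are not normalized.
\item Consequently, Theorem 1 of \cite{dls} is tight in its condition on the labels. For these activations, the set of bad labels is non-empty but has measure zero (Corollary \ref{cor:tight}).
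\item Theorem \ref{thm:sharp} shows that for arctan and erf with $N\ge 2m+d_0$, strict sub-optimal local minima exist on an open set of inputs and labels. Hence the constant $1/2$ cannot be lowered.
\end{itemize}

Table \ref{tab:results} compares these results with those of \cite{dls}.

\begin{table}[htbp]
\footnotesize\centering
\caption{Labels that admit a sub-optimal local minimum (one hidden layer)}
\label{tab:results}
\begin{tabular}{lllll}
\toprule
Result & Activation & Width & Input Data & Bad Labels\\
\midrule
\cite[Thm 1]{dls} & smooth & $m\ge2$ & generic, $N>d_0(d_0+3)/2$ & non-empty\\
\cite[Thm 3]{dls} & logistic & $m\ge N\ge 6$ & generic, $d_0=1$ & positive measure\\
Thm \ref{thm:main} & arctan, erf, \dots & $2m\ge N$ & generic, any $d_0$ & measure zero\\
Thm \ref{thm:sharp} & arctan, erf & $2m\le N-d_0$ & an open set, any $d_0$ & positive measure\\
\bottomrule
\end{tabular}
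\end{table}

\subsection{Discussions}

\textbf{Sigmoids are not interchangeable.} After rescaling, the logistic function and erf have very similar graphs. Yet label noise removes all bad local minima of a wide network for erf, and does not for the logistic function. The reason is that our activations solve a linear differential equation of a special form, which yields a maximum principle. The same equation makes the six vectors in the proof of \cite[Theorem 3]{dls} linearly dependent, so that proof does not apply to them.

\textbf{Limitations and open questions.} Our positive result covers one hidden layer and one output. We do not know whether it extends to deeper networks. It concerns local minima at finite weights, and says nothing about paths to infinity or the convergence of an algorithm. For $d_0\ge2$, our theorems leave the range $2m<N<2m+d_0$ open.

\subsection{Phase Transition}

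The network has more parameters than samples once $m>N/(d_0+2)$. The transition occurs later, near $m=N/2$, because of a different count. At a local minimum that survives label noise, each neuron accounts for two independent vectors in $\R^N$: its output, and the image of a direction of negative curvature. All $2m$ vectors are orthogonal to the residual, so the residual vanishes when $2m\ge N$. Conversely, we construct a local minimum that uses only two new samples per neuron.

\subsection{Notation, Terminology and Organization}

\textbf{Terminology.} ``Generic'' and ``almost every'' refer to Lebesgue measure. Local minima need not be strict. A local minimum is sub-optimal, or bad, if some other point has smaller loss.

\textbf{Notation.} We write $\one$ for the all-one vector and $D$ for the Jacobian of a map. The index $\ind(B)$ of a quadratic form $B$ is the largest dimension of a subspace on which $B$ is negative definite.

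\textbf{Organization.} Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} defines the model. Section \ref{sec:results} states the theorems, and Section \ref{sec:overview} outlines their proofs. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. Theorem \ref{thm:sharp} and the lemmas are proved in the appendix.

\section{Related Works}\label{sec:related}

\subsection{Examples of Sub-optimal Local Minima}

\textbf{Activations with a linear piece.} For these activations, bad local minima exist for generic labels \cite{yun,he,dls,christof}, so label noise does not help.

\textbf{Smooth activations.} Fukumizu and Amari \cite{fukumizu} showed that splitting a neuron can preserve a local minimum. Petzka and Sminchisescu \cite{petzka} used this to build bad local minima in arbitrarily wide sigmoid networks. A recent paper \cite{plateau} classifies the split points through a per-neuron matrix called the inner Hessian, which is our $v_iH_i$ below. These works describe points that come from a narrower network. Our theorem has to cover all local minima.

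\subsection{Other Related Works}

\textbf{Absence of sub-optimal local minima.} Earlier results for non-linear networks use linearly independent inputs, and hence $N\le d_0+1$ \cite{gori,nguyen}, a quadratic activation \cite{soltan}, or an extra neuron with a regularizer \cite{liang}. Soudry and Carmon \cite{soudry} treat differentiable local minima of piecewise linear networks, with independent noise for every neuron and sample. Other results for wide networks assume that the local minimum is non-degenerate \cite{nguyen}, or exclude only bad basins and valleys \cite{li,venturi}. We know of no earlier valid theorem that excludes all bad local minima for a bounded activation and the unmodified loss, with $N$ arbitrary relative to $d_0$.

\textbf{Techniques.} Panigrahy et al.\ \cite{panigrahy} applied maximum principles, in the form of Earnshaw's theorem, to population losses in a teacher--student model. The heat equation plays a similar role in scale-space theory \cite{yuille}. Studying a smooth selection of minimizers under perturbation is standard in tame optimization \cite{dil}. Section \ref{sec:range} parallels the biduality theorem of projective geometry, Section \ref{sec:negative} uses the penalization idea of Ekeland \cite{ekeland}, and Section \ref{sec:finish} uses the reduction step of Carath\'eodory's theorem. For erf we rely on the method of Ax \cite{ax} and on Liouville's argument that erf is not elementary.

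\section{Network Model}\label{sec:model}

\subsection{Network Structure}

The network maps $\bx\in\R^{d_0}$, $d_0\ge1$, to $\sum_{i=1}^m v_i\,\sigma(\bw_i^\top\bx+b_i)$. This is the model of \cite{dls} with one hidden layer and one output. We write $\theta_i=(\bw_i,b_i)$ and $\Theta=(v_i,\theta_i)_{i=1}^m$. A neuron is called \emph{constant} if $\bw_i=\zero$.

\subsection{Training Data}

The inputs $\bx_1,\dots,\bx_N$ are the columns of $X\in\R^{d_0\times N}$, and the labels form $\by\in\R^N$. Let $\tilde X$ have columns $\tilde\bx_n=(\bx_n,1)$. For $\theta=(\bw,b)$, put
\[
\bz(\theta)=\tilde X^\top\theta,\qquad \bt(\theta)=\sigma(\bz(\theta))\in\R^N,
\]
where $\sigma$ acts entrywise.

\subsection{Training Loss}

The output, the residual and the loss are
\[
\hat\by=\sum_{i=1}^m v_i\,\bt(\theta_i),\qquad \br=\hat\by-\by,\qquad E(\Theta)=\|\br\|^2 .
\]

\section{Main Theorems and Discussions}\label{sec:results}

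\subsection{No Bad Local-Min for Generic Labels}

\begin{assumption}\label{ass:input}
The entries of $X$ are algebraically independent over $\Q$.
\end{assumption}

This excludes countably many algebraic hypersurfaces, so it holds for generic $X$. It is used only through Lemma \ref{lem:input}.

\begin{assumption}\label{ass:act}
The activation satisfies one of the following.
\begin{enumerate}[label=(\alph*)]
\item $\sigma'(t)=(1+t^2)^{-\alpha}$ for a rational number $\alpha>0$.
\item $\sigma'(t)=e^{-t^2}$.
\end{enumerate}
\end{assumption}

The value $\sigma(0)$ is arbitrary, and rescaling the argument or the value of $\sigma$ only reparameterizes the network. Thus the assumption covers $\arctan t$, $t/\sqrt{1+t^2}$, $\operatorname{arcsinh} t$, $\operatorname{erf}t$ and the Gaussian distribution function.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:input} and \ref{ass:act} hold and that $m\ge N/2$. Then there is a closed set of measure zero in $\R^N$ such that, for every $\by$ outside it, every local minimum $\Theta$ of $E$ satisfies $E(\Theta)=0$.
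\end{theorem}

In particular, fix any labels and add noise that has a density, however small. With probability one, the resulting loss has no sub-optimal local minimum. For $m\ge N$ a global minimum exists for every $\by$, because the vectors $\bt(\theta)$ span $\R^N$ by Lemma \ref{lem:isolated}.

Theorem 1 of \cite{dls} gives a label vector with a sub-optimal local minimum under three conditions. The width is at least two. The monomials of degree at most two are linearly independent on the inputs. The activation is smooth near a point where $\sigma,\sigma',\sigma''$ are all non-zero. Combining it with Theorem \ref{thm:main} answers Question \ref{q:main}.

\begin{corollary}\label{cor:tight}
Under the hypotheses of Theorem \ref{thm:main}, let $N>d_0(d_0+3)/2$. Then the set of $\by$ for which $E$ has a sub-optimal local minimum is non-empty, nowhere dense and of measure zero.
\end{corollary}

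So ``there exist labels'' in \cite[Theorem 1]{dls} cannot be improved to ``a positive measure of labels''. Likewise, ``almost every'' in our result cannot be improved to ``every''.

\subsection{Bad Local-Min Below the Threshold}

\begin{theorem}\label{thm:sharp}
Let $\sigma$ be $\arctan$ or $\operatorname{erf}$, let $m\ge1$, and let $N\ge 2m+d_0$. Then there is a non-empty open set of data $(X,\by)$ for which $E$ has a sub-optimal local minimum with positive definite Hessian.
\end{theorem}

For $d_0=1$ the two theorems meet. An arctan or erf network has no bad local minimum for generic data if and only if $m\ge N/2$.

\section{Proof Overview}\label{sec:overview}

\subsection{Proof Overview of Theorem \ref{thm:main}}

To a residual $\br$ we attach the \emph{potential}
\[
f_\br(\theta)=\langle\br,\bt(\theta)\rangle .
\]
At a local minimum, every neuron sits at a critical point of $f_\br$. For our activations, a maximum principle shows that $f_\br$ has no local extremum with $\bw\ne\zero$. This leaves two difficulties. First, a network can be at a local minimum although each neuron is at a saddle of $f_\br$, since moving a neuron also incurs a quadratic cost. Second, constant neurons can sit at true extrema of $f_\br$. They form the minima of \cite{dls}, and any amount of extra width can be filled with them.

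Suppose that bad labels have positive measure. Then we can choose a local minimum that depends smoothly on $\by$. Differentiating in $\by$ shows that each non-constant neuron has a direction of strictly negative curvature. It also shows that the total index is already attained on the directions in which the neurons move as $\by$ varies.

A constant neuron forces $\br$ to be orthogonal to all affine functions of the input. For this to persist, the neurons must reproduce all affine functions on the data. The resulting linear relation lets us set one output weight to zero, keeping the signs of the other non-zero ones, without changing the curvature along the directions of motion. This lowers the total index, a contradiction. So there are no constant neurons, and a dimension count gives $2m\le N-1$.

\subsection{Proof Overview of Theorem \ref{thm:sharp}}

We place $d_0$ samples near the origin, and one pair of samples at each of $m$ widely separated scales. Only the $k$-th neuron distinguishes the two samples of the $k$-th pair. The Hessian then has a triangular structure, and rapidly increasing output weights make it positive definite. Finally, we bring the first pair close together and give it very different labels. A steep neuron placed between these two samples achieves a smaller loss.

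\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Preliminaries}

The following two lemmas hold under Assumptions \ref{ass:input} and \ref{ass:act}.

\begin{lemma}\label{lem:isolated}
If $\br\ne\zero$, every critical point of $f_\br$ with $\bw\neq\zero$ is an isolated critical point.
\end{lemma}

\begin{lemma}\label{lem:extremum}
If $\br\ne\zero$, then $f_\br$ has no local minimum or local maximum with $\bw\ne\zero$.
\end{lemma}

Let $\Theta$ be a local minimum with $\br\ne\zero$, and write
\[
\bt_i=\bt(\theta_i),\qquad J_i=D\bt(\theta_i),\qquad H_i=\nabla^2f_\br(\theta_i),\qquad L=\spn\{\bt_1,\dots,\bt_m\}.
\]
Let $P$ be the orthogonal projection onto $L^\perp$.

Every $v_i$ is non-zero. Indeed, if $v_i=0$, a small change of $\theta_i$ gives another local minimum with the same residual. Since $\partial E/\partial v_i=2f_\br(\theta_i)$, the potential would vanish on an open set, contrary to Lemma \ref{lem:isolated}. Stationarity therefore reads
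\begin{equation}\label{eq:stat}
\langle\br,\bt_i\rangle=0,\qquad J_i^\top\br=\zero,\qquad i=1,\dots,m .
\end{equation}

\subsection{A Smooth Family of Local Minima}

Let $\mathcal B$ be the set of $\by$ for which $E$ has a local minimum of positive loss. Suppose that the closure of $\mathcal B$ has positive measure. We will deduce that $2m\le N-1$, which proves the theorem.

The function $\sigma$ is Pfaffian on $\R$, so the real field with $\sigma$ is o-minimal \cite{wilkie}. We use three facts about such structures \cite{vdd}. A definable set with empty interior has a closure of measure zero. A definable family of non-empty sets has a definable selection. A definable map on an open set is $C^1$ on a dense open subset.

The condition ``$E(\Theta)>0$, and $\Theta$ minimizes $E$ on the ball of radius $\delta>0$ around $\Theta$'' is definable in $(\by,\Theta,\delta)$. Hence there are an open ball $\mathcal U\subseteq\mathcal B$, a constant $\delta>0$ and a $C^1$ map $\by\mapsto\Theta(\by)$ that satisfies this condition on $\mathcal U$. All quantities above now become functions of $\by\in\mathcal U$. After shrinking $\mathcal U$, we may assume that
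\begin{itemize}
\item $\dim L$ and the rank of $D\br$ are constant;
\item each $\bw_i$, and each $\sigma(b_i)$, is either identically zero or nowhere zero.
\end{itemize}
Let $I=\{i:\bw_i\ne\zero\}$. A dot will denote the derivative in a direction $\xi\in\R^N$ of the labels. Differentiating \eqref{eq:stat}, and using $J_i^\top\br=\zero$ in the first equation, gives
\begin{equation}\label{eq:diff}
\langle\dot\br,\bt_i\rangle=0,\qquad H_i\dot\theta_i=-J_i^\top\dot\br .
\end{equation}

\subsection{Range of the Residual Map}\label{sec:range}

We claim that on $\mathcal U$
\begin{equation}\label{eq:range}
\range(D\br)=L^\perp .
\end{equation}
The inclusion $\subseteq$ follows from \eqref{eq:diff}. By counting dimensions, it suffices to show that $\ker D\br\subseteq L$.

By the constant rank theorem, any $\xi\in\ker D\br$ is the velocity of a curve of labels along which $\br$ is constant. For $i\in I$, the point $\theta_i$ moves continuously among critical points of one fixed potential. So it does not move, by Lemma \ref{lem:isolated}. For $i\notin I$ we have $\bt_i=\sigma(b_i)\one$. Either this is identically zero or $\one\in L$, and in both cases $\dot\bt_i\in L$. Since $\by=\hat\by-\br$, we obtain $\xi=\sum_i(\dot v_i\bt_i+v_i\dot\bt_i)\in L$.

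\subsection{Existence of Negative Directions}\label{sec:negative}

We next show that, after shrinking $\mathcal U$,
\begin{equation}\label{eq:neg}
\ind(v_iH_i)\ge1\qquad\text{for every } i\in I .
\end{equation}
The condition is open, so we can treat one $i\in I$ at a time. It suffices to rule out that $v_iH_i\succeq0$ throughout $\mathcal U$. Suppose that this holds. Let $\varepsilon$ be the sign of $v_i$, and fix $\by_0\in\mathcal U$. For a point $\theta'$, put $\bt'=\bt(\theta')$ and
\[
h(\by)=\varepsilon\,\langle\br(\by),\bt'\rangle .
\]

\textbf{A gradient inequality.} We claim that there are $\rho_0,\mu>0$ such that
\begin{equation}\label{eq:loj}
\|\nabla h(\by)\|^2\ge-\mu\, h(\by)\quad\text{whenever }\|\by-\by_0\|\le\rho_0,\ \|\theta'-\theta_i(\by_0)\|\le\rho_0 .
\end{equation}
Replace $\theta_i$ by $\theta'$ in $\Theta(\by)$. The hidden outputs become $\bt_i'=\bt'$ and $\bt_j'=\bt_j$ for $j\ne i$. Choose $\mathcal J$ so that $\{\bt_j\}_{j\in\mathcal J}$ is a basis of $L(\by_0)$. For small $\rho_0$, the vectors $(\mathrm{Id}-P)\bt'_j$, $j\in\mathcal J$, form a basis of $L(\by)$. We can therefore define new output weights by $v'_j=v_j$ for $j\notin\mathcal J$ and
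\[
\sum_{j\in\mathcal J}(v'_j-v_j)(\mathrm{Id}-P)\bt_j'=-v_i(\mathrm{Id}-P)(\bt'-\bt_i).
\]
The change of $\hat\by$ then has no component in $L$, so it equals $v_i'P\bt'$.

The difference $\bv'-\bv$ is continuous in $(\by,\theta')$ and vanishes at $(\by_0,\theta_i(\by_0))$. For small $\rho_0$, the new configuration is thus within $\delta$ of $\Theta(\by)$, and $0<\varepsilon v_i'\le2|v_i(\by_0)|$. Since $\br\in L^\perp$, minimality gives
\[
0\le 2|v_i'|\,h(\by)+|v_i'|^2\,\|P\bt'\|^2 .
\]
Moreover $\nabla h=(D\br)^\top\bt'$. By \eqref{eq:range} and the constancy of the rank, $\|\nabla h\|\ge c\|P\bt'\|$ near $\by_0$ for some $c>0$. These two inequalities prove \eqref{eq:loj}.

\textbf{The contradiction.} By Lemma \ref{lem:extremum}, there are points $\theta'$ arbitrarily close to $\theta_i(\by_0)$ with $h(\by_0)<0$. Take such a point and $0<\rho\le\rho_0$, and maximize
\[
\sqrt{\max\{-h(\by),0\}}-\tfrac14\sqrt\mu\,\|\by-\by_0\|\qquad\text{over }\|\by-\by_0\|\le\rho .
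\]
The maximum is positive, so $h<0$ at a maximizer. There the gradient of $\sqrt{-h}$ has norm at least $\sqrt\mu/2$ by \eqref{eq:loj}, so the maximizer is not interior. Hence $h\le-\mu\rho^2/16$ at some point of the boundary sphere. Letting $\theta'\to\theta_i(\by_0)$ and using compactness, we find $\by_\rho$ with $\|\by_\rho-\by_0\|=\rho$ and
\begin{equation}\label{eq:quad}
\varepsilon f_{\br(\by_\rho)}\big(\theta_i(\by_0)\big)\le-\mu\rho^2/16 .
\end{equation}
Now expand $\varepsilon f_{\br(\by_\rho)}$ around $\theta_i(\by_\rho)$. Its value and gradient vanish there by \eqref{eq:stat}, and its Hessian is positive semidefinite by hypothesis. Its third derivatives are locally bounded uniformly in $\rho$, and $\|\theta_i(\by_\rho)-\theta_i(\by_0)\|=O(\rho)$. So the left side of \eqref{eq:quad} is at least $-C\rho^3$ for a constant $C$. This is impossible for small $\rho$, which proves \eqref{eq:neg}.

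\subsection{Counting Negative Directions}

Fix a point of $\mathcal U$. On $\mathcal P=(\R^{d_0+1})^I$, define for $\bc\in\R^I$ the symmetric form
\[
B_\bc(\eta,\eta')=\sum_{i\in I}c_i\,\eta_i^\top H_i\eta_i' .
\]
We write $B=B_\bv$ for the form with $c_i=v_i$. Define also
\[
A\eta=P\sum_{i\in I}v_iJ_i\eta_i,\qquad \mathcal K=\ker A,\qquad \mathcal T=\{(\dot\theta_i)_{i\in I}:\xi\in\R^N\}\subseteq\mathcal P .
\]

Move the non-constant neurons in a direction $\eta$, and move $\bv$ so as to cancel the $L$-component of the first-order change of $\hat\by$. By \eqref{eq:stat}, half the second derivative of $E$ along this line is
\begin{equation}\label{eq:second}
B(\eta,\eta)+\|A\eta\|^2\ge0 .
\end{equation}
Thus $B$ is positive semidefinite on $\mathcal K$, so $\ind(B)\le\operatorname{rank}A$. By \eqref{eq:stat}, the range of $A$ is orthogonal to the non-zero vector $\br\in L^\perp$. Together with \eqref{eq:neg}, this gives
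\begin{equation}\label{eq:count}
|I|\le\ind(B)\le N-1-\dim L .
\end{equation}

We also need the identity
\begin{equation}\label{eq:index}
\ind(B|_{\mathcal T})=\ind(B).
\end{equation}
By \eqref{eq:diff}, $B(\eta,\dot\theta)=-\langle A\eta,\dot\br\rangle$. By \eqref{eq:range}, $\dot\br$ ranges over $L^\perp$. So the $B$-orthogonal complement of $\mathcal T$ is $\mathcal K$.

If $\eta\in\mathcal T\cap\mathcal K$, the positive semidefinite form \eqref{eq:second} vanishes at $\eta$, so $\eta$ lies in its kernel. As $A\eta=\zero$, this means that $B(\eta,\cdot)=0$ on all of $\mathcal P$. Let $\mathcal T_1$ be a complement of $\mathcal T\cap\mathcal K$ in $\mathcal T$. Then $B$ is non-degenerate on $\mathcal T_1$, and the $B$-orthogonal complement of $\mathcal T_1$ is still $\mathcal K$. Hence $\mathcal P=\mathcal T_1\oplus\mathcal K$ is a $B$-orthogonal sum. Since $B$ is positive semidefinite on $\mathcal K$, \eqref{eq:index} follows.

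\subsection{Elimination of Constant Neurons}\label{sec:finish}

If there is a constant neuron, let $Z=\range(\tilde X^\top)$. Otherwise let $Z=\{\zero\}$. For a constant neuron $J_i=\sigma'(b_i)\tilde X^\top$, so in both cases $\br\perp Z$ throughout $\mathcal U$. Differentiating and using \eqref{eq:range}, we obtain $Z\subseteq L$. Therefore
\[
L=Z+\spn\{\bt_i:i\in I\}.
\]

We claim that the vectors $\bt_i$, $i\in I$, are linearly independent modulo $Z$. Suppose not. Since $\dim L$ is constant, near our fixed point there is a nowhere-zero $C^1$ map $\bc(\by)\in\R^I$ with $\sum_{i\in I}c_i\bt_i\in Z$. Differentiating gives $\sum_{i\in I}c_iJ_i\dot\theta_i\in L$. Taking the inner product with $\dot\br\in L^\perp$ and using \eqref{eq:diff}, we get $B_\bc(\dot\theta,\dot\theta)=0$. So for every $\lambda\in\R$ the forms $B_{\bv-\lambda\bc}$ and $B$ agree on $\mathcal T$. By \eqref{eq:index},
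\[
\ind(B_{\bv-\lambda\bc})\ge\ind(B).
\]
Now choose $\lambda$ of least absolute value such that $v_j=\lambda c_j$ for some $j\in I$. Every coefficient $v_i-\lambda c_i$ is then zero or has the sign of $v_i$. The index is additive over blocks, and the $j$-th block has become zero. By \eqref{eq:neg}, $\ind(B_{\bv-\lambda\bc})\le\ind(B)-1$. This contradiction proves the claim, so
\[
\dim L=\dim Z+|I| .
\]

Suppose that there is a constant neuron. Then $\zero\neq\br\perp\one$ forces $N\ge2$, and $\dim Z\ge2$ because the inputs are distinct. But all constant neurons output multiples of $\one$, so $\dim L\le1+|I|$. This is impossible. Hence $|I|=\dim L=m$, and \eqref{eq:count} becomes $2m\le N-1$. \qed

\section{Conclusion}

For 1-hidden-layer arctan and erf networks on generic inputs, the classical claim that width eliminates bad local minima is true for almost every label vector. Half the classical width suffices, and in fixed dimension no smaller fraction does. This places a limit on the negative results of \cite{dls}: bad local minima exist for essentially all smooth non-linear activations, but whether they survive label noise depends on the activation. The main remaining question is whether Theorem \ref{thm:main} holds for deep networks.

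\appendix

\section{Useful Lemma on Generic Inputs}

A \emph{dependency on} $S\subseteq\{1,\dots,N\}$ is a non-zero $\bs\in\R^S$ with $\sum_{n\in S}s_n\tilde\bx_n=\zero$. A subspace of $\R^S$ is \emph{rational} if it is spanned by vectors with rational entries.

\begin{lemma}\label{lem:input}
Under Assumption \ref{ass:input}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Any $d_0+1$ or fewer of the vectors $\tilde\bx_n$ are linearly independent.
\item Let $\mathcal E\subseteq\R^S$ be a rational subspace orthogonal to some dependency on $S$. If $\bz(\bw,b)|_S\in\mathcal E$, then $\bw=\zero$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A suitable minor is a non-zero rational polynomial in the entries of $X$.

(b) The dependency $\bs$ is orthogonal to $\one$, so we may assume that $\one\in\mathcal E$. Let $R$ be a rational matrix with $k$ independent rows and kernel $\mathcal E$. Let $X_S$ consist of the columns of $X$ indexed by $S$. As in (a), the $k\times d_0$ matrix $RX_S^\top$ has full rank. We have $\bs=R^\top\ba$ with $\ba\ne\zero$, and $\ba^\top RX_S^\top=\zero$. Hence $k>d_0$, and $RX_S^\top$ is injective. Finally, $RX_S^\top\bw=R\,\bz(\bw,b)|_S=\zero$.
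\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

We normalize erf as $\sigma(t)=\int_0^te^{-s^2}ds$. Put $\kappa=\sigma''/\sigma'$, $\psi=\sigma/\sigma'$ and $\sigma_\infty=\lim_{t\to\infty}\sigma(t)$.

\subsection{A Single Neuron}

For scalars $w,b,\lambda,\Delta$, define
\[
g(w,b)=\sigma(b)+\frac{\lambda}{\Delta}\Big[\sigma\big((1+\Delta)w+b\big)-\sigma(w+b)\Big].
\]
This function extends analytically to $\Delta=0$.

\begin{lemma}\label{lem:gadget}
There are $\Delta_0>0$ and continuous functions $w_\Delta>0$, $b_\Delta<0$, $\lambda_\Delta>0$ of $\Delta\in[0,\Delta_0]$ with the following properties. For $\lambda=\lambda_\Delta$, both $g$ and its gradient vanish at $(w_\Delta,b_\Delta)$. The Hessian of $g$ at this point is positive in the direction
\[
\eta_\Delta=\big(\psi(w_\Delta+b_\Delta)-\psi(b_\Delta),\ \psi(b_\Delta)\big).
\]
\end{lemma}

\begin{proof}
First let $\Delta=0$, and use the coordinates $b$ and $z=w+b$. Then $g=\sigma(b)+\lambda(z-b)\sigma'(z)$. The function and its gradient vanish if
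\[
w=-1/\kappa(z),\qquad\lambda=\sigma'(b)/\sigma'(z),\qquad\psi(b)+w=0 .
\]
The first two equations express $w$, $b=z-w$ and $\lambda$ through $z$. At a solution, the Hessian in the coordinates $(b,z)$ is
\[
\sigma'(b)\begin{pmatrix}\kappa(b)&1/w\\1/w&-\tau\end{pmatrix},\qquad\tau=\frac1w-w\,\kappa'(z).
\]
In these coordinates $\eta_0$ is $(-w,\psi(z))$. So we need
\begin{equation}\label{eq:fold}
\kappa(b)w^2-2\psi(z)-\tau\,\psi(z)^2>0 .
\end{equation}
The table gives an interval for $z$, the rounded values of $\psi(b)+w$ at its endpoints, and bounds valid on the whole interval.
\begin{center}\footnotesize
\begin{tabular}{lcccccc}
\toprule
 & $w$ & $z$ & $\psi(b)+w$ & $\kappa(b)w^2$ & $\psi(z)$ & $\tau$\\
\midrule
arctan & $\frac{1+z^2}{2z}$ & $[0.44,0.45]$ & $-0.008,\ 0.042$ & $2|b|\ge1.77$ & $\le0.51$ & $\frac1z\le2.28$\\[3pt]
erf & $\frac1{2z}$ & $[0.41,0.42]$ & $-0.057,\ 0.029$ & $2|b|w^2\ge2.18$ & $\le0.48$ & $2z+\frac1z\le3.28$\\
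\bottomrule
\end{tabular}
\end{center}
The intermediate value theorem gives a solution with $w>0>b$, and the left side of \eqref{eq:fold} exceeds $0.15$ there.

At this solution the Hessian has negative determinant, and $\partial g/\partial\lambda=w\sigma'(z)\ne0$. So the system $\nabla g=\zero$, $g=0$ has an invertible Jacobian in $(w,b,\lambda)$. The implicit function theorem continues the solution to small $\Delta$, and the strict inequalities persist.
\end{proof}

\subsection{A Limiting Network}

Let $\Delta_1=\Delta\in(0,\Delta_0]$, to be chosen later, and let $\Delta_k=\Delta_0$ for $2\le k\le m$. Put $\rho_k=\lambda_{\Delta_k}/\Delta_k$. Choose $\bu_1,\dots,\bu_{d_0}$ that span $\R^{d_0-1}$ and sum to zero. For a large number $M$, we take the following inputs and define a vector $\br\in\R^N$.
\begin{itemize}
\item The $d_0$ \emph{base samples} are $(0,\bu_l)$, each with $r_n=1/d_0$.
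\item For $1\le k\le m$, the \emph{$k$-th pair} consists of $(M^k,\zero)$ and $((1+\Delta_k)M^k,\zero)$, with $r_n=-\rho_k$ and $r_n=\rho_k$, respectively.
\item The remaining $N-2m-d_0$ samples are at the origin, with $r_n=0$.
\end{itemize}

Write the input weights of neuron $k$ as $(M^{-k}w_k,\ba_k)$. As $M\to\infty$, the network output converges locally in $C^2$ on the region where all $w_k>0$. At an input $(0,\bu)$ the limit $\hat\by^\infty$ equals $\sum_jv_j\sigma(\ba_j^\top\bu+b_j)$. On the $k$-th pair it equals
\begin{equation}\label{eq:pair}
\sigma_\infty\sum_{j<k}v_j+v_k\,\sigma(\chi w_k+b_k)+\sum_{j>k}v_j\sigma(b_j),\qquad\chi\in\{1,1+\Delta_k\}.
\end{equation}
Hence $\langle\br,\hat\by^\infty\rangle=\sum_kv_k\,g_k(w_k,b_k,\ba_k)$. Here $g_k$ is the function $g$ of Lemma \ref{lem:gadget} for $\Delta_k$, with its first term replaced by $d_0^{-1}\sum_l\sigma(\ba^\top\bu_l+b)$.

Let $\Theta^*$ have $(w_k,b_k,\ba_k)=(w_{\Delta_k},b_{\Delta_k},\zero)$ and output weights $v_k>0$, to be chosen. Set $\by=\hat\by^\infty(\Theta^*)-\br$. At $\Theta^*$, each $g_k$ vanishes together with its gradient. So $\Theta^*$ is a critical point of $E^\infty=\|\hat\by^\infty-\by\|^2$. The Hessian of $g_k$ is the direct sum of the Hessian of $g$ and the matrix $d_0^{-1}\sigma''(b_k)\sum_l\bu_l\bu_l^\top$. The latter is positive definite because $b_k<0$.

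Perturb $v_k$ in the direction $\nu_k$, and $(w_k,b_k,\ba_k)$ in the direction $\zeta_k/v_k$. Half the second derivative of $E^\infty$ is
\begin{equation}\label{eq:hess}
q_0+\sum_{k=1}^mq_k/v_k .
\end{equation}
Here $q_0$ is the squared norm of the first-order change of $\hat\by^\infty$, and $q_k=\zeta_k^\top\nabla^2g_k\,\zeta_k$. As forms in $(\nu,\zeta)$, they do not depend on $\bv$, and they extend continuously to $\Delta=0$. We now choose $\bv$ so that \eqref{eq:hess} is positive definite at $\Delta=0$.

Let $K_0=\ker q_0$. Let $K_k$ be the subspace of $K_0$ on which $(\nu_j,\zeta_j)=0$ for all $j\le k$. Denote by $c_k$, $p_k$ and $p_k'$ the first-order changes of
\[
v_k\sigma(b_k),\qquad v_k\sigma(w_k+b_k),\qquad v_k\sigma((1+\Delta_k)w_k+b_k).
\]
For $k\ge2$, Lemma \ref{lem:gadget} gives $c_k+\rho_k(p_k'-p_k)=0$. On $K_0$ we have $p_k'=p_k$ by \eqref{eq:pair}, so $c_k=0$ for $k\ge2$. Averaging over the base samples gives $\sum_kc_k=0$, so $c_1=0$ as well.

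On $K_{k-1}$, formula \eqref{eq:pair} now gives $p_k=0$. The equations $c_k=p_k=0$ say that the $(w,b)$-part of $\zeta_k$ is $-\nu_k\eta_{\Delta_k}$. By Lemma \ref{lem:gadget}, $q_k$ is therefore positive semidefinite on $K_{k-1}$, with kernel $K_k$.

If a form $q$ is positive semidefinite and $q'$ is positive definite on $\ker q$, then $q+\epsilon q'$ is positive definite for small $\epsilon>0$. Since $K_m=\{0\}$, the form $q_m$ is positive definite on $K_{m-1}$. Applying this fact successively to $q_{m-1},\dots,q_0$ yields $v_1,\dots,v_m>0$ for which \eqref{eq:hess} is positive definite. We fix these weights. By continuity, $\nabla^2E^\infty(\Theta^*)$ is positive definite for all small $\Delta>0$.

\subsection{Sub-Optimality and Perturbed Data}

Let $C$ bound all entries of $\hat\by^\infty(\Theta^*)$ and all labels outside the first pair in absolute value, uniformly in $\Delta$. The labels of the first pair are within $C$ of $\rho_1$ and $-\rho_1$.

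For any $M$, use a single neuron that changes sign between the two samples of the first pair. Making it arbitrarily steep, we can make its outputs on this pair tend to $C+1$ and $-(C+1)$, with all outputs bounded by $C+1$. So if $\rho_1\ge2C+1$, then
\[
\inf E\le2(\rho_1-1)^2+N(2C+1)^2 .
\]
Since $\rho_1\to\infty$ as $\Delta\to0$, we can fix a small $\Delta$ for which the right side is less than $2\rho_1^2\le E^\infty(\Theta^*)$.

Now let $M\to\infty$. By $C^2$ convergence, for large $M$ the loss $E$ has a local minimum near $\Theta^*$ with positive definite Hessian, and its value tends to $E^\infty(\Theta^*)$. So it is sub-optimal for large $M$. Fix such an $M$ and a point of smaller loss. By the implicit function theorem and continuity, the local minimum and the strict inequality persist for all nearby $(X,\by)$. \qed

\section{Proof of Lemma \ref{lem:isolated}}

Suppose that a critical point with $\bw\ne\zero$ is not isolated. The critical set is real-analytic. By the curve selection lemma \cite{bm}, it contains a non-constant analytic arc $\theta(\tau)$ with $\bw(\tau)\ne\zero$. Under Assumption \ref{ass:act}(a) the critical set is semialgebraic, so the arc can also be taken semialgebraic \cite{bcr}.

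Let $S$ be the support of $\br$, and put $z_n=\tilde\bx_n^\top\theta(\tau)$ and $\phi_n=\sigma'(z_n)$. Along the arc,
\begin{equation}\label{eq:crit}
\sum_{n\in S}r_n\phi_n\,\tilde\bx_n=\zero .
\end{equation}
Fix a parameter $\tau_0$, and let $s_n=r_n\phi_n(\tau_0)$. Then $\bs$ is a dependency on $S$. By Lemma \ref{lem:input}(a), $|S|\ge d_0+2$, and some $z_n$ with $n\in S$ is non-constant.

\subsection{Case 1: $\sigma'(t)=(1+t^2)^{-\alpha}$}

The coordinates of $\theta$ and the $\phi_n$ are algebraic functions of $\tau$. We regard them as meromorphic functions on one compact connected Riemann surface. There \eqref{eq:crit} still holds, and $\ord_p\phi_n=-\alpha\ord_p(1+z_n^2)$ at every point $p$.

Suppose that $1+z_n^2$ vanishes at $p$ for some $n\in S$. Let $k$ be the largest order of vanishing, and let $S'\subseteq S$ be the set of indices that attain it. The leading polar coefficient of \eqref{eq:crit} is a non-trivial linear relation among $\tilde\bx_n$, $n\in S'$. So $|S'|\ge d_0+2$, and these vectors span $\R^{d_0+1}$.

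Since $z_n(p)=\pm\ii$ on $S'$, it follows that $\theta$ is holomorphic at $p$ and that $\theta(p)/\ii$ is real. The vector $\bz(\theta(p)/\ii)|_{S'}$ has entries $\pm1$ and is orthogonal to every dependency on $S'$. Lemma \ref{lem:input}(b), applied to its span, gives $\bw(p)=\zero$. Thus all $z_n(p)$ equal the same number $b(p)\in\{\ii,-\ii\}$. Moreover, $\theta-\theta(p)$ vanishes to order at least $k$, because $z_n-z_n(p)$ does for all $n\in S'$. Hence $S'=S$.

This shows that the functions $g_n=(z_n-\ii)/(z_n+\ii)$, $n\in S$, have the same zeros and poles, with multiplicities. Therefore $g_n=\lambda_ng$ for non-zero constants $\lambda_n$ and one non-constant function $g$. Equivalently,
\[
z_n=-\ii+\frac{2\ii}{1-\lambda_ng}.
\]
From $\sum_ns_n=0$ and $\sum_ns_nz_n=0$ we get $\sum_ns_n/(1-\lambda_ng)=0$. The functions $1/(1-\lambda g)$ with distinct $\lambda$ are linearly independent. So $\bs$ is orthogonal to the indicator vector of each level set of $n\mapsto\lambda_n$. These indicators span a rational subspace that contains $\bz(\theta(\tau_0))|_S$. Lemma \ref{lem:input}(b) gives $\bw(\tau_0)=\zero$, a contradiction.

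\subsection{Case 2: $\sigma'(t)=e^{-t^2}$}

Extend the arc holomorphically to a disc around $\tau_0$, and let $\mathcal M$ be the field of meromorphic functions on the disc. Let $\Omega$ be the $\mathcal M$-vector space of K\"ahler differentials of $\mathcal M$ over $\C$, with universal derivation $\dd$. This differential is purely algebraic, so in general $\dd(e^g)\ne e^g\,\dd g$.

\begin{lemma}\label{lem:gauss}
Let $z_1,\dots,z_k$ be non-constant holomorphic functions on the disc, with $z_j\ne\pm z_l$ for $j\ne l$. Then the forms $e^{-z_j^2}\,\dd z_j\in\Omega$ are linearly independent over $\C$.
\end{lemma}

Pairing \eqref{eq:crit} with $\dd\theta$ gives $\sum_{n\in S}r_n\phi_n\,\dd z_n=0$ in $\Omega$. Constant $z_n$ contribute nothing. Group the other indices into classes on which the functions $z_n$ agree up to sign. To each class attach a vector in $\{0,\pm1\}^S$ that is supported on the class and records these signs. Let $\mathcal E$ be the span of these vectors.

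By Lemma \ref{lem:gauss}, $\br|_S\perp\mathcal E$. Since $\phi_n$ is the same throughout each class, $\bs\perp\mathcal E$ as well. The vector $\bz(\theta'(\tau))|_S$ lies in $\mathcal E$, so Lemma \ref{lem:input}(b) gives $\bw'(\tau)=\zero$. Then $b(\tau)$ is non-constant, and so is every $z_n$. The classes therefore cover $S$, and $\bz(\theta(\tau_0))|_S\in\mathcal E$. Lemma \ref{lem:input}(b) gives $\bw(\tau_0)=\zero$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:extremum}}

Suppose that $(\bw,b_0)$ is a local extremum of $f_\br$ with $\bw\ne\zero$. Put $u(a,b)=f_\br(a\bw,b)$ and $\mathcal D=a\partial_a+b\partial_b$. For $z=a\bw^\top\bx_n+b$ we have $\mathcal D\sigma(z)=z\sigma'(z)$ and $\mathcal D^2\sigma(z)=z^2\sigma''(z)+z\sigma'(z)$.

Under Assumption \ref{ass:act}(a), $(1+z^2)\sigma''+2\alpha z\sigma'=0$. Hence
\[
\partial_b^2u+\mathcal D^2u+(2\alpha-1)\mathcal Du=0 .
\]
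This equation is uniformly elliptic near $(1,b_0)$ and has no term of order zero. By the strong maximum principle \cite[Chapter 2]{pw}, $u$ is constant near $(1,b_0)$.

Under Assumption \ref{ass:act}(b), $\sigma''+2z\sigma'=0$. In the time variable $\tau=-\frac12\log a$, this gives
\[
\partial_\tau u=\partial_b^2u+2b\,\partial_bu .
\]
By the parabolic strong maximum principle \cite[Chapter 3]{pw}, $u$ is constant on the part $\tau\le0$ of a neighborhood of the extremum.

In both cases $f_\br$ takes its locally extreme value at other points arbitrarily close to $(\bw,b_0)$. These points are local extrema of $f_\br$, and hence critical points. This contradicts Lemma \ref{lem:isolated}. \qed

\section{Proof of Lemma \ref{lem:gauss}}

Let $\iota:\Omega\to\mathcal M$ be the $\mathcal M$-linear map with $\iota(\dd g)=g'$. For holomorphic $g$, put $\omega(g)=e^{-g}\dd(e^g)-\dd g$. This form is closed and is annihilated by $\iota$. It depends $\Q$-linearly on $g$ and vanishes for constant $g$. We use two known facts.
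\begin{enumerate}[label=(F\arabic*)]
\item Elements of $\mathcal M$ are algebraically independent over $\C$ if and only if their differentials are linearly independent over $\mathcal M$.
\item If $g_1,\dots,g_l$ are linearly independent over $\Q$ modulo constants, then the forms $\omega(g_1),\dots,\omega(g_l)$ are linearly independent over $\mathcal M$. This is the main step in the proof of Ax's theorem \cite{ax}; see also \cite[Section 3]{kirby}.
\end{enumerate}

Write $\phi_j=e^{-z_j^2}$ and $\beta_j=\phi_j\,\dd z_j$. Then $\dd\beta_j=\omega(-z_j^2)\wedge\beta_j$. Let $\mathcal W$ be the $\mathcal M$-span of the forms $\omega(-z_j^2)$. We prove the stronger statement that the space
\[
\mathcal C=\Big\{\bc\in\C^k:\ \sum_jc_j\beta_j\in\dd\mathcal M+\mathcal W\Big\}
\]
is zero. Suppose not, and take a non-zero $\bc\in\mathcal C$ of minimal support, with $c_1\ne0$, say.

\textbf{Reduction to one exponential.} Put $\zeta=z_1^2$ and $\phi=\phi_1$. Extend $g_1=-\zeta$ to a basis $g_1,\dots,g_l$ of the $\Q$-span of the $z_j^2$ modulo constants. Let $\omega_a=\omega(g_a)$. Write $\omega(-z_j^2)=\sum_aq_{ja}\omega_a$, where $q_{ja}\in\Q$ are the coordinates of $-z_j^2$ in this basis. There are $A,B_a\in\mathcal M$ with
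\begin{equation}\label{eq:ax1}
\sum_jc_j\beta_j=\dd A+\sum_aB_a\omega_a .
\end{equation}
Applying $\dd$ gives $\sum_a\omega_a\wedge\big(\sum_jc_jq_{ja}\beta_j+\dd B_a\big)=0$. Wedge this with all the $\omega$'s except $\omega_a$. By (F2),
\begin{equation}\label{eq:ax2}
\sum_jc_jq_{ja}\beta_j+\dd B_a\in\mathcal W\qquad\text{for every }a .
\end{equation}
So $(c_j(q_{ja}-q_{1a}))_j$ lies in $\mathcal C$. It has smaller support than $\bc$ and is therefore zero. Thus, for $j$ in the support of $\bc$, we have $q_{j1}=1$ and $q_{ja}=0$ for $a\ge2$. This means that $z_j^2=\zeta+e_j$ with constants $e_j$, where $e_j\ne0$ for $j\neq1$. In particular,
\[
\sum_jc_j\beta_j=\phi\,\dd h,\qquad h=\sum_jc_j\exp(-e_j)\,z_j .
\]

\textbf{Reduction to an algebraic equation.} Apply $\iota$ to \eqref{eq:ax1} and \eqref{eq:ax2}. This shows that $B_a$ is constant for $a\ge2$, and that $A+B_1$ is constant. After adding a constant to $A$, we have $B_1=-A$. Put $U=A/\phi$ and $\gamma=\sum_{a\ge2}B_a\omega_a$, which is a closed form. Since $\omega_1=\dd\phi/\phi+\dd\zeta$, equation \eqref{eq:ax1} becomes
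\begin{equation}\label{eq:ax3}
\dd h-\dd U+U\,\dd\zeta=\gamma/\phi .
\end{equation}
Applying $\dd$ gives
\[
\dd U\wedge\dd\zeta=-\phi^{-1}(\omega_1-\dd\zeta)\wedge\gamma ,
\]
and hence $\dd\zeta\wedge\omega_1\wedge\gamma=0$. But $\dd\zeta\notin\mathcal W$, because $\iota(\dd\zeta)\ne0$. So $\gamma=0$ by (F2). Then $\dd U\wedge\dd\zeta=0$, and $U$ is algebraic over $\C(z_1)$ by (F1).

\textbf{The contradiction.} By \eqref{eq:ax3},
\[
\frac{dU}{dz_1}-2z_1U=\sum_jc_j\exp(-e_j)\,\frac{z_1}{z_j}.
\]
This is an identity in a finite extension of $\C(z_1)$. Take the normalized trace down to $\C(z_1)$, which commutes with differentiation. For $j\ne1$ the polynomial $z_1^2+e_j$ is not a square, so $z_1/z_j$ has trace zero. We obtain a rational function $R$ with
\[
R'(z)-2zR(z)=c_1\ne0 .
\]
A finite pole of $R$ would give a pole on the left, so $R$ is a polynomial. The left side is then either zero or of degree at least one. This contradiction proves the lemma. \qed

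\end{document}
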